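\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\I}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\QEDB}{\hfill$\square$}

\title{\bf Geodesic spherical depth without the VC condition:\\ sharp limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraiman, Gamboa and Moreno obtained uniform consistency and a functional central limit theorem for the empirical spherical depth on compact Riemannian manifolds that satisfy a Vapnik--Chervonenkis condition. We remove both assumptions. Uniform consistency holds for every density $f$ on every complete manifold. The central limit theorem holds on every manifold of bounded geometry as soon as $\E(\log_+f(X))^{1/3}$ and $\E\,d(o,X)$ are finite. We prove it under two slightly weaker tail conditions and show that each of them is best possible. On compact manifolds we also find the rates of convergence beyond the threshold.
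\end{abstract}

\section{Introduction}

A depth function ranks the points of a sample space from central to outlying. Since the half--space depth \cite{tukey} and the simplicial depth \cite{liu}, many such functions have been proposed. One of the cheapest to compute is the \textit{spherical depth} \cite{elmore}, the probability that a point lies in the ball having two independent observations as the ends of a diameter.

Fraiman, Gamboa and Moreno \cite{fgm} carried this notion to Riemannian manifolds under the name DCOPS. For data with a density, their main results (Theorems 3.3 and 3.4 there) are the uniform consistency of the empirical depth and its weak convergence, at rate $\sqrt n$, to a Gaussian process. Both are stated under two assumptions:
\begin{itemize}
\item \textit{Compactness} of the manifold.
\item \textit{Condition} \textbf{VC}: the sets of pairs whose ball contains $p$, indexed by the points $p$, form a Vapnik--Chervonenkis class.
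\end{itemize}
The second is difficult to check, and \cite{fgm} discusses it only for Euclidean space, the sphere, the torus and the cylinder.

Several other depths have since been studied on non--Euclidean spaces; see \cite{cfgm,cfm,gnf} for the lens depth, \cite{dai} for the half--space depth and \cite{jiang} for the horospherical depth. The functional limit theorem closest to that of \cite{fgm}, namely \cite[Theorem 6]{cfm}, again assumes compactness and a VC condition. Bhusal, Do, Merkurjev, Miller and Wojtowytsch \cite{bhusal1} showed that, in dimension at least three, a conformal change of metric can make the VC dimension of geodesic balls arbitrarily large, and infinite if the manifold is not compact. For empirical measures of balls, VC assumptions have been replaced by covering or bracketing arguments under boundedness assumptions on densities; see \cite[Corollary 4.2]{bhusal2} and \cite{dubey}.

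Our aim is to find what the limit theorems for DCOPS really require. Consistency needs nothing beyond completeness and the existence of a density $f$. On a manifold of bounded geometry with base point $o$, the central limit theorem holds if
\[
\int_1^\infty \Prob\big(\log f(X)>t\big)^{3/2}\,\frac{dt}{\sqrt t}<\infty
\qquad\text{and}\qquad t\,\Prob\big(d(o,X)>t\big)\to0 ,
\]
and neither tail condition can be weakened. In particular, on compact manifolds $\int f(\log_+f)^b<\infty$ is a sufficient condition exactly when $b\ge1/3$.

The exponent has a geometric origin. At resolution $e^{-Ct}$, the membership of a point in a random ball is essentially undecided only when \emph{both} ends of the diameter lie in $\{\log f>t\}$. If this set has probability $w$, such pairs contribute fluctuations of order $\sqrt t\,w^{3/2}$. To prove this we use a volume estimate that is uniform down to the diagonal, together with a net adapted to the distribution. These are combined with the classical method of chaining with brackets \cite{ossiander,arcones}. The lower bounds use conformal perturbations, as does \cite{bhusal1}, and the mechanism behind the Borisov--Durst criterion $\sum\sqrt{p_i}<\infty$ for discrete laws \cite[Section 7.3]{dudley}.

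The plan is the following. Section \ref{setup} contains the geometric setting and two lemmas on geodesic balls. The limit theorems are stated in Section \ref{dcops}. Section \ref{examples} gives the examples that show their sharpness. All proofs are in the Appendix.

\section{Riemannian manifolds}\label{setup}

\subsection{The setup}

Let $(\M,g)$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $k\ge2$, with distance $d$ and volume $\nu$. Open and closed balls are denoted by $B(x,s)$ and $\bar B(x,s)$. We fix $o\in\M$ and write $|x|=d(o,x)$. The letters $c,C$ denote positive constants that may change from line to line.

We say that $\M$ has \textit{bounded geometry} if its sectional curvature is bounded and its injectivity radius is positive. All compact manifolds and all homogeneous manifolds have this property. Multiplying $g$ by a constant affects neither the depth nor, up to constants, the hypotheses of our limit theorems. A manifold of bounded geometry may therefore be \textit{normalized} so that $|\sec|\le1$ and the injectivity radius is at least $4$. The following standard comparison results \cite{petersen} then hold, with constants depending only on $k$.
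\begin{itemize}
\item[G1)] \textit{Volume.} In polar coordinates about any point, up to the cut locus, $d\nu=\Theta(s,v)\,ds\,dv$, where $\Theta(s,v)/\sinh^{k-1}s$ is nonincreasing in $s$ and at most $1$. Also $\nu(\bar B(x,R))\le e^{CR}$ for $R\ge1$, and $cs^k\le\nu(B(x,s))\le Cs^k$ for $s\le3$.
\item[G2)] \textit{Toponogov's theorem.} If two minimizing geodesics of lengths $a,b$ leave a point at angle $\theta$, the distance $D$ between their other ends satisfies
\begin{align*}
\cosh D&\le\cosh(a-b)+\sinh a\sinh b\,(1-\cos\theta)\\
&=\cosh(a+b)-\sinh a\sinh b\,(1+\cos\theta).
\end{align*}
\item[G3)] \textit{Hessian.} Where $0<d(z,\cdot)\le3$, the function $d(z,\cdot)$ is smooth and its Hessian has norm at most $C/d(z,\cdot)$.
\end{itemize}

\subsection{Geodesic balls with a given diameter}

If $y$ is not in the cut locus of $x$, let $m(x,y)$ be the midpoint of the unique minimizing geodesic between them, and put
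\[
F_p(x,y)=d\big(p,m(x,y)\big)-\tfrac12d(x,y),\qquad h_p=\I_{\{F_p\le0\}} .
\]
Thus $h_p(x,y)=1$ when $p$ lies in the closed ball with diameter $\overline{xy}$. The remaining pairs form a symmetric $\nu\otimes\nu$--null set, on which we put $F_p=+\infty$ and $h_p=0$. The triangle inequality gives
\begin{align}
|F_q(x,y)|>d(p,q)&\ \Longrightarrow\ h_p(x,y)=h_q(x,y),\label{lip}\\
h_p(x,y)=1&\ \Longrightarrow\ |p|\le|x|+d(x,y)\le3\max(|x|,|y|).\label{far}
\end{align}

The first lemma is used without proof in \cite{fgm}. The second is a quantitative version, in which $x$ may be arbitrarily close to $q$ or arbitrarily far from it.

\begin{lemma}\label{null}
If $x\ne q$, then $\nu\{y:F_q(x,y)=0\}=0$.
\end{lemma}

\begin{lemma}\label{slab}
Let $\M$ be normalized. There is $C=C(k)$ such that, for all $x\neq q$, $R\ge1$ and $0<\eta\le1$,
\[
\nu\big\{y\in\bar B(q,R):|F_q(x,y)|\le\eta\min(1,d(q,x))\big\}\le e^{CR}\eta^{1/8}.
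\]
\end{lemma}

\section{Limit theorems for DCOPS}\label{dcops}

Let $X,X_1,X_2,\dots$ be iid with law $P=f\nu$, and let $P_2=P\otimes P$. For a symmetric kernel $\psi$ and $n\ge2$ write
\[
U_n\psi=\binom n2^{-1}\sum_{i<j\le n}\psi(X_i,X_j),\qquad \G_n\psi=\sqrt n\,(U_n-P_2)\psi .
\]
The depth, its empirical version and the uniform error are
\[
BD(p)=P_2h_p,\qquad \widehat{BD}_n(p)=U_nh_p,\qquad \Err_n=\sup_{p\in\M}|\widehat{BD}_n(p)-BD(p)| .
\]
As the supremum of a jointly Borel function, $\Err_n$ is measurable for the completed probability. Other suprema may be read with outer expectations. Weak convergence in $\ell^\infty(\M)$ is understood as in \cite{vw}. We shall use the two tail functions
\[
T(t)=\Prob(\log f(X)>t),\qquad S(t)=\Prob(|X|>t).
\]

\subsection{Some properties of the empirical depth}

\begin{enumerate}
\item (\textit{Uniform convergence.}) No assumption on the curvature or on the density is needed here.

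\begin{theorem}\label{gc}
On every complete manifold and for every density, $\Err_n\to0$ a.s.
\end{theorem}

\item (\textit{Finite approximation.}) The next result describes the structure that takes the place of condition \textbf{VC}. Let
\[
Z_t=\{x:\log f(x)>t\ \text{ or }\ |x|>t\}.
\]

\begin{theorem}\label{net}
Let $\M$ be normalized, and suppose that $T(t)\le\Lambda t^{-a}$ for $t\ge1$, where $a,\Lambda>0$. There is $C=C(k,a,\Lambda)$ with the following property. For each $t\ge1$ there are a set $Q\subset\M$ of at most $e^{Ct}$ points, a map $\pi:\bar B(o,t)\to Q$ with $d(p,\pi p)\le1$, and symmetric Borel sets $E_q\subset\M^2$, $q\in Q$, such that
\[
P_2(E_q)\le4e^{-t}\qquad\text{and}\qquad h_p=h_{\pi p}\ \text{ outside }(Z_t\times Z_t)\cup E_{\pi p}.
\]
\end{theorem}

\item (\textit{Asymptotic distribution.}) We use one condition on the peaks of the density and one on its tail at infinity.

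\textbf{Condition HD.} $\int_1^\infty T(t)^{3/2}t^{-1/2}dt<\infty$.

\textbf{Condition HT.} $tS(t)\to0$ as $t\to\infty$.

\begin{theorem}[Asymptotic distribution]\label{clt}
Let $\M$ have bounded geometry and assume \textbf{HD} and \textbf{HT}. Then $\sqrt n(\widehat{BD}_n-BD)$ converges in law in $\ell^\infty(\M)$ to a tight centered Gaussian process $G$ with
\begin{equation}\label{cov}
\E\,G(p)G(q)=4\operatorname{Cov}\big(\phi_p(X),\phi_q(X)\big),\qquad \phi_p(x)=\int h_p(x,y)\,dP(y).
\end{equation}
\end{theorem}

\begin{remark}
By monotonicity, \textbf{HD} is equivalent to $\sum_j(2^{j/3}T(2^j))^{3/2}<\infty$. Hence it holds if $\E(\log_+f(X))^{1/3}<\infty$, and in particular if $f\in L^r(\nu)$ for some $r>1$. Condition \textbf{HT} holds if $\E|X|<\infty$, and is void when $\M$ is compact.
\end{remark}

\begin{remark}
The covariance of the limit in the arXiv version of \cite{fgm} is $4(P_2(h_ph_q)-P_2h_p\,P_2h_q)$. It has to be replaced by \eqref{cov}, which is dictated by Hoeffding's theorem \cite{h48}.
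\end{remark}

\item (\textit{Rates of convergence.}) Densities with higher peaks lead to slower rates. Put
\[
r_n(a)=\begin{cases}n^{-1/2},&a>1/3,\\ n^{-1/2}\log n,&a=1/3,\\ n^{-2a/(1+a)},&0<a<1/3.\end{cases}
\]

\begin{theorem}\label{rates}
If $\M$ is compact and $T(t)\le\Lambda t^{-a}$ for $t\ge1$, then $\E\,\Err_n\le Cr_n(a)$ for all $n\ge2$, where $C$ depends only on $(\M,g)$, $a$ and $\Lambda$.
\end{theorem}
\end{enumerate}

\section{Some examples}\label{examples}

Theorem \ref{clt} applies, with no combinatorial verification, to every bounded density on every compact manifold. It also applies to bounded densities with a first moment on hyperbolic space, or on the cone of positive definite matrices with its affine invariant metric. We now show that its two conditions cannot be relaxed.

\subsection{Examples on compact manifolds}

Every manifold carries a metric that is flat on some open set, so the next theorem concerns all compact manifolds of dimension at least three.

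\begin{theorem}\label{sharp1}
Let $\M$ be compact with $k\ge3$, and let $g_0$ be a metric that is flat on a nonempty open set. In each of the following cases there are a smooth metric $g$, arbitrarily $C^\infty$--close to $g_0$ and violating condition \textbf{VC}, and a density with the stated properties.
\begin{enumerate}[label=(\alph*)]
\item Given a nonincreasing $\tau:[1,\infty)\to(0,1]$ that tends to $0$ and satisfies $\int_1^\infty\tau(t)^{3/2}t^{-1/2}dt=\infty$: $T(t)\le\tau(t)$ for large $t$, and $\sqrt n\,\Err_n\to\infty$ in probability.
\item Given $0<a\le1/3$ and $\epsilon_n\downarrow0$: $T(t)\le t^{-a}$ for large $t$, and $\E\,\Err_n\ge\epsilon_nr_n(a)$ for large $n$.
\item Given $\epsilon_n\downarrow0$: $\E\,\Err_n\ge\epsilon_n$ for large $n$.
\end{enumerate}
\end{theorem}

By (a), a bound $T\le\tau$ at infinity guarantees the central limit theorem on all compact manifolds if and only if $\tau$ satisfies \textbf{HD}. The choice $\tau(t)=t^{-1/3}$ shows that no moment of $\log_+f(X)$ of order below $1/3$ is sufficient. By (b), the rates of Theorem \ref{rates} cannot be improved. By (c), no rate can be attached to Theorem \ref{gc}.

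\subsection{Examples on non--compact manifolds}

\begin{theorem}\label{sharp2}
Let $k\ge2$, and let $\tau:[1,\infty)\to(0,1]$ be nonincreasing with $\limsup_{t\to\infty}t\tau(t)>0$. There are a $k$--dimensional manifold of bounded geometry and a bounded density, with $S(t)\le\tau(t)$ for large $t$, such that $\sqrt n(\widehat{BD}_n-BD)$ does not converge in law to a tight limit in $\ell^\infty(\M)$.
\end{theorem}

\section{Concluding remarks}
\begin{itemize}
\item The consistency theorem of \cite{fgm} holds without compactness and without condition \textbf{VC}.
\item In the central limit theorem, condition \textbf{VC} cannot simply be deleted. Together with compactness, it can be replaced by bounded geometry, \textbf{HD} and \textbf{HT}.
\item The two tail conditions are optimal over the class of manifolds of bounded geometry. They need not be necessary on a particular manifold, such as one that satisfies \textbf{VC}. The optimality of \textbf{HD} is proved for $k\ge3$.
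\item We have not considered singular distributions, or the functional data setting also treated in \cite{fgm}.
\end{itemize}

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{enumerate}[label=(\Alph*),wide]

\item \textbf{Proof of Lemma \ref{null} and Theorem \ref{gc}.}

Let $\gamma$ be a unit speed geodesic from $x$ and put $u(t)=d(q,\gamma(t))-t$. The function $u$ is Lipschitz and nonincreasing, and
\begin{equation}\label{ray}
F_q(x,\gamma(2t))=u(t)\quad\text{when $2t$ is less than the cut time of }\gamma .
\end{equation}
Suppose that $u(t_1)=u(t_2)=0$ with $0<t_1<t_2$. A minimizing geodesic from $q$ to $\gamma(t_1)$, followed by $\gamma|_{[t_1,t_2]}$, has length $t_2=d(q,\gamma(t_2))$. It is therefore an unbroken geodesic, so it equals $\gamma|_{[0,t_2]}$ and $q=x$. Hence for $x\ne q$ the function $u$ has at most one zero. Polar coordinates give the lemma.

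By Fubini's theorem, $P_2(F_q=0)=0$ for all $q$. Given $\epsilon>0$, choose $R$ with $S(R)<\epsilon$. For each $q$ choose $\delta_q>0$ such that $\psi_q=\I_{\{|F_q|\le\delta_q\}}$ satisfies $P_2\psi_q<\epsilon$. Finitely many balls $B(q,\delta_q)$ cover the compact set $\bar B(o,3R)$. For $p\in B(q,\delta_q)$, \eqref{lip} gives
\[
|(U_n-P_2)h_p|\le|(U_n-P_2)h_q|+(U_n+P_2)\psi_q .
\]
For $|p|>3R$, \eqref{far} gives $h_p\le\I_{\{\max(|x|,|y|)>R\}}$, a kernel with mean at most $2\epsilon$. The strong law for $U$--statistics \cite[Section 5.4]{serfling}, applied to finitely many bounded kernels, yields $\limsup\Err_n\le4\epsilon$ a.s. \QEDB

\item \textbf{Proof of Lemma \ref{slab}.}

Denote the set by $E$, and put $D=d(q,x)$, $D_1=\min(1,D)$ and $s=\eta^{1/8}$. We may assume that $s\le1/2$, since otherwise G1 suffices.

\textit{Case 1: $D\ge s^4$.} Let $\gamma$ and $u$ be as in \eqref{ray}. Suppose that $t_1<t_2$ and that $\gamma(2t_1),\gamma(2t_2)\in E$ both come before the cut point. On $[t_1,t_2]$ we have $|u|\le\eta D_1\le D_1/2$, by monotonicity, and $2t\le D+R$. By the first variation formula, $u'(t)=\cos\theta-1$ for almost every $t$. Here $\theta$ is the angle at $\gamma(t)$ between $-\gamma'(t)$ and a minimizing geodesic to $q$. By G2,
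\begin{align*}
ce^DD_1^2&\le\cosh D-\cosh(D/2)\le\cosh D-\cosh u\\
&\le\sinh t\,\sinh(t+u)\,(1-\cos\theta)\le e^{D+R}(1-\cos\theta).
\end{align*}
Thus $2\eta D_1\ge u(t_1)-u(t_2)\ge ce^{-R}D_1^2(t_2-t_1)$. It follows that the times at which $\gamma$ visits $E$ before its cut point, if any, lie in an interval $[z_0,z_0+\lambda]$, where $z_0$ is their infimum and $\lambda=Ce^Rs^4$.

If $\lambda>1$, then $\nu(E)\le\lambda\,\nu(\bar B(q,R))$ and we are done. Let $\lambda\le1$. By G1, the integral of $\Theta$ over these times is at most $C\lambda$ if $z_0\le2$, and at most $C\lambda\int_{z_0-1}^{z_0}\Theta$ if $z_0>2$. In the latter case $\gamma([z_0-1,z_0])\subset\bar B(q,R+1)$. Integrating over directions,
\[
\nu(E)\le C\lambda\big(1+\nu(\bar B(q,R+1))\big)\le e^{CR}s .
\]

\textit{Case 2: $D<s^4$.} The ball $B(x,4s)$ has volume at most $Cs$, so consider $y\in E$ with $r=d(x,y)/2\ge2s$. Let $m=m(x,y)$ and $\ell=d(q,m)$. Then $|\ell-r|\le\eta D$ and $r,\ell\le R+1$. Fix a minimizing geodesic from $m$ to $q$, and let $\theta$ be its angle with the one from $m$ to $x$. Its angle with the geodesic from $m$ to $y$ is $\pi-\theta$, and $d(q,y)\ge2r-D\ge r+\ell-2D$. The second form of G2 gives
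\[
\sinh r\,\sinh\ell\,(1-\cos\theta)\le\cosh(r+\ell)-\cosh(r+\ell-2D)\le e^{CR}D .
\]
Let $x'$ and $q'$ be the points at distance $s$ from $x$ and from $q$, respectively, on their geodesics to $m$. The first form of G2 gives $\cosh d(x',q')\le\cosh D+e^{CR}D$. Therefore $d(x',q')\le e^{CR}s^2$.

Let $\sigma$ be the unit speed geodesic with $\sigma(0)=x$ and $\sigma(D)=q$. Let $\alpha$ and $\beta$ be the angles, at $x$ and at $q$, between $\sigma'$ and the geodesics to $m$. The function $b=d(\sigma(-2),\cdot)$ has gradient $\sigma'$ at $x$ and at $q$, and by G3 its Hessian is bounded on $B(x,1)$. Hence
\[
b(x')-b(x)=s\cos\alpha+O(s^2),\qquad b(q')-b(q)=s\cos\beta+O(s^2).
\]
As $b$ is $1$--Lipschitz, subtraction gives $|\cos\alpha-\cos\beta|\le e^{CR}s$.

Next we expand $d(x',\cdot)$ and $d(q',\cdot)$ along $\sigma$, using G3 and $D\le s/8$:
\begin{align*}
\ell&\le d(q,x')+r-s\le r-D\cos\alpha+CD^2/s,\\
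r&\le d(x,q')+\ell-s\le\ell+D\cos\beta+CD^2/s .
\end{align*}
Since $|\ell-r|\le\eta D$, we get $\cos\alpha\le Cs$ and $\cos\beta\ge-Cs$. Consequently $|\cos\alpha|\le e^{CR}s$. The directions at $x$ with this property have measure at most $e^{CR}s$, and $d(x,y)\le R+1$. Now G1 completes the proof. \QEDB

\item \textbf{Proof of Theorem \ref{net}.}

Let $\eta=e^{-Lt}$, where $L=L(k)$ is so large that the bound of Lemma \ref{slab} with $R=2t$ is at most $e^{-2t}$. For $p\in\bar B(o,t)$, let $i(p)$ be the least integer $i\ge0$ with $P(B(p,2^{-i}))\le e^{-t}$. For $i\ge2$,
\[
P(B(p,2^{-i}))\le T(i/2)+Ce^{i/2}2^{-i}\le Ci^{-a},
\]
so $i(p)\le e^{Ct}$. Let $K_i=\{p\in\bar B(o,t):i(p)=i\}$, and choose a maximal $\eta2^{-i}$--separated subset of each $K_i$.

For $i=0$ this subset has at most $e^{Ct}\eta^{-k}$ points, by G1. For $i\ge1$, every ball of radius $2^{1-i}$ centered in $K_i$ has probability greater than $e^{-t}$. Hence $K_i$ is covered by at most $e^t$ balls of radius $2^{2-i}$, and the chosen subset has at most $Ce^t\eta^{-k}$ points. The union $Q$ of these subsets therefore has at most $e^{Ct}$ points. For $p\in K_i$ choose $\pi p\in Q\cap K_i$ with $d(p,\pi p)\le\eta2^{-i}$, and set
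\[
E_q=\{|F_q|\le\eta2^{-i(q)}\}\setminus(Z_t\times Z_t).
\]
By \eqref{lip}, $h_p=h_{\pi p}$ outside $(Z_t\times Z_t)\cup E_{\pi p}$.

By symmetry, $P_2(E_q)$ is at most twice the probability that $(x,y)\in E_q$ and $y\notin Z_t$. The event $x\in B(q,2^{-i(q)})$ has probability at most $e^{-t}$. For any other $x$ we have $2^{-i(q)}\le\min(1,d(q,x))$. Moreover $y\notin Z_t$ implies $f(y)\le e^t$ and $d(q,y)\le2t$. Lemma \ref{slab} thus bounds the conditional probability given such an $x$ by $e^te^{-2t}$. Altogether $P_2(E_q)\le4e^{-t}$. \QEDB

\item \textbf{Proof of Theorems \ref{clt} and \ref{rates}.}

We begin with two maximal inequalities.

\begin{lemma}\label{max}
Let $K,t\ge1$, and let $\Psi$ be a family of at most $e^{Kt}$ symmetric kernels with $|\psi|\le1$. There is $C=C(K)$ such that:
\begin{enumerate}[label=(\alph*)]
\item if all $\psi\in\Psi$ vanish outside $Z\times Z$, then $\E\max_\Psi|\G_n\psi|\le C\sqrt t\,P(Z)^{3/2}$;
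\item if all $\psi\in\Psi$ satisfy $P_2\psi^2\le8e^{-t}$, then $\E\max_\Psi|\G_n\psi|\le C(e^{-t/4}+n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n'=\lfloor n/2\rfloor$. Following Hoeffding \cite[Section 5]{h63}, $U_n\psi$ is an average of means of $n'$ independent copies of $\psi(X_1,X_2)$. If $P_2\psi^2\le v$ and $\lambda>0$, Jensen's inequality and Taylor's formula give
\begin{equation}\label{mgf}
\log\E\exp\big(\pm\lambda n'(U_n-P_2)\psi\big)\le\tfrac12n'v\lambda^2e^\lambda .
\end{equation}
Bounding a maximum of exponentials by their sum, we obtain
\begin{equation}\label{maxgen}
\E\max_\Psi|\G_n\psi|\le\frac{Ct}{\lambda\sqrt n}+\sqrt n\,v\lambda e^\lambda .
\end{equation}
For (b), take $\lambda=e^{t/2}/\sqrt n$ if $t\le\log n$, and $\lambda=t/8$ otherwise.

For (a), note first that $\E\max_\Psi|\G_n\psi|\le C\sqrt t$ under any law. This follows from \eqref{maxgen} with $v=1$ and $\lambda=\sqrt{t/n}$ if $t\le n$, and is trivial otherwise. Let $w=P(Z)>0$ and $P'=P(\cdot\,|Z)$. Let $N$ be the number of observations in $Z$, let $U'$ be the $U$--statistic built from them, and put $V=N(N-1)/(n(n-1))$. Then
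\[
(U_n-P_2)\psi=V(U'-P_2')\psi+(V-w^2)P_2'\psi ,
\]
the first term being $0$ if $N\le1$. Given $N$, the observations in $Z$ are iid with law $P'$. So the expected maximum of the first term, in absolute value, is at most
\[
\frac{C\sqrt t}{n^2}\,\E\big[\sqrt N(N-1)_+\big]\le\frac{C\sqrt t}{n^2}\,(\E N)^{1/2}\big(\E N(N-1)\big)^{1/2}\le C\sqrt{t/n}\;w^{3/2}.
\]
Finally, $V=U_n\I_{Z\times Z}$ has mean $w^2$ and variance at most $4w^3/n+4w^2/n^2$. Using the variance if $nw\ge1$, and the bound $\E|V-w^2|\le2w^2$ otherwise, we get $\E|V-w^2|\le Cw^{3/2}/\sqrt n$.
\end{proof}

\textit{Chaining.} Normalize $\M$. Condition \textbf{HD} implies $T(t)=O(t^{-1/3})$, so Theorem \ref{net} is available under the hypotheses of either theorem. Let $Q_j$ and $\pi_j$ be the set and the map that it provides for $t=2^j$. Put $W_j=Z_{2^j}\times Z_{2^j}$ and
\[
w_j=T(2^j)+S(2^j)+2^{-j},\qquad \Delta_{l,J}=\max_{l\le i\le J}\ \sup_{|p|\le2^i}|\G_n(h_p-h_{\pi_ip})| .
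\]
We claim that, for $0\le l\le J$,
\begin{equation}\label{chain}
\E\Delta_{l,J}\le C\Big(\sum_{j=l}^J2^{j/2}w_j^{3/2}+\sqrt n\,w_J^2+\frac{J+1}{\sqrt n}\Big).
\end{equation}
For $|p|\le2^i$ write
\[
h_p-h_{\pi_ip}=\sum_{j=i}^{J-1}(h_{\pi_{j+1}p}-h_{\pi_jp})+(h_p-h_{\pi_Jp}).
\]
As $p$ ranges over $\bar B(o,2^j)$, the $j$th summand ranges over at most $e^{C2^j}$ kernels. Since $W_{j+1}\subset W_j$, each of them vanishes outside the union of $W_j$ and a set of probability at most $8e^{-2^j}$. We apply Lemma \ref{max}(a) to their restrictions to $W_j$, and Lemma \ref{max}(b) to their restrictions to the complement. As $w_j\ge2^{-j}$, the expected maximum is at most $C(2^{j/2}w_j^{3/2}+n^{-1/2})$. For the last term, with $q=\pi_Jp$,
\[
|\G_n(h_p-h_q)|\le\sqrt n\,(U_n+P_2)\I_{W_J}+2\sqrt n\,P_2(E_q)+|\G_n\I_{E_q}| .
\]
The first two terms contribute at most $C\sqrt n\,w_J^2$ to the expected supremum, and Lemma \ref{max}(b) handles the third. This proves \eqref{chain}.

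\textit{Rates.} We may assume $a\le1$. Fix $l\ge0$ with $2^l\ge\operatorname{diam}\M$. Then $w_j\le C2^{-aj}$ for $j\ge l$, and
\[
\sqrt n\,\Err_n\le\Delta_{l,J}+\max_{q\in Q_l}|\G_nh_q|,
\]
where the last term has bounded expectation. Theorem \ref{rates} follows from \eqref{chain} with $J=\max(l,\lceil(\log_2n)/(1+a)\rceil)$.

\textit{Weak convergence.} Under \textbf{HD} and \textbf{HT} we have $\sum_j2^{j/2}w_j^{3/2}<\infty$, and so $w_j=o(2^{-j/3})$. Fix $\epsilon\in(0,1)$; the constants below do not depend on it. Choose $l\ge2$ such that
\[
\sum_{j\ge l}2^{j/2}w_j^{3/2}\le\epsilon^2,\qquad\sum_{i>l}2e^{-2^i}\le\epsilon,\qquad 2S(2^{i-4})\le\epsilon^22^{-i}\ \text{ for all }i\ge l .
\]
Let $J=\lceil\log_2n\rceil$ and $I=\lfloor\log_2(\epsilon\sqrt n)\rfloor$, so that $l<I\le J$ for large $n$. By \eqref{chain},
\[
\limsup_n\Prob(\Delta_{l,J}>\epsilon)\le C\epsilon .
\]

Suppose that $2^{i-1}<|p|\le2^i$ with $l<i\le I$. Then $q=\pi_ip$ satisfies $|q|>2^{i-2}$, so $P_2h_q\le\epsilon^22^{-i}$ by \eqref{far}. Markov's inequality and \eqref{mgf} with $\lambda=2^i/(\epsilon\sqrt n)\le1$ give
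\[
\Prob(|\G_nh_q|>K\epsilon)\le2\exp\big(-(K/3-1)2^i\big).
\]
There are at most $e^{C2^i}$ such points $q$. If the constant $K$ is large enough, then with probability at least $1-\epsilon$ we have $|\G_nh_q|\le K\epsilon$ for all of them and all $l<i\le I$.

If $|p|>2^I$, then $h_p\le\I_{\{\max(|x|,|y|)>2^{I-4}\}}$. Hence
\[
\E\sup_{|p|>2^I}|\G_nh_p|\le2\sqrt n\,\epsilon^22^{-I}\le4\epsilon .
\]

Put $\tilde h_p=h_{\pi_lp}$ for $|p|\le2^l$, and $\tilde h_p=0$ otherwise. The three estimates show that
\[
\limsup_n\Prob\Big(\sup_{p\in\M}|\G_n(h_p-\tilde h_p)|>C\sqrt\epsilon\Big)\le C\sqrt\epsilon .
\]
The map $p\mapsto\tilde h_p$ takes finitely many values. So $\M$ has finite partitions on whose cells the oscillation of the process is, asymptotically, arbitrarily small with arbitrarily high probability. The finite dimensional distributions converge to the Gaussian ones given by \eqref{cov}, by Hoeffding's theorem \cite{h48}. These two facts imply weak convergence to a tight limit \cite[Theorems 1.5.4 and 1.5.6]{vw}. \QEDB

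\item \textbf{Proof of Theorem \ref{sharp1}.}

After rescaling, we identify part of the flat set with the ball of radius $10$ in $\R^k$, with norm $\|\cdot\|$ and basis $e_1,\dots,e_k$. The construction takes place in the ball of radius $2$. Paths that leave the larger ball have length at least $16$ and can be ignored.

The data of the construction are positive integers $N_j=o(2^j)$ and a nonincreasing function $\tau:[1,\infty)\to(0,1]$ tending to $0$. They are specified in Step 5. Given these, $j_0$ denotes a sufficiently large integer. Split the positive integers into consecutive blocks of sizes $N_{j_0},N_{j_0+1},\dots$, and call the index $j=j(i)$ of the block that contains $i$ the \textit{level} of $i$. Let
\[
\rho_j=\exp(-2^j/(2k)),\qquad\text{so that }\rho_{j+1}=\rho_j^2 .
\]

\textit{Step 1: the metric.} For $\omega\in\{0,1\}^{\mathbb N}$ and $i\ge1$ put
\begin{gather*}
\theta_\omega=\sum_{i\ge1}\omega_i3^{-i}\in[0,\tfrac12],\qquad p_\omega=\cos\theta_\omega\,e_1+\sin\theta_\omega\,e_2,\\
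m_i=3^{-i}e_3,\qquad\Gamma_i=\{(m_i+p_\omega)/2:\omega_i=1\}.
\end{gather*}
There is $c_0\in(0,1/10)$ such that, with $s_i=c_03^{-i}$,
\begin{equation}\label{sep}
\operatorname{dist}\big(\Gamma_{i'},[m_i,p_\omega]\big)\ge3s_{i'}\qquad\text{unless }i'=i\text{ and }\omega_i=1 .
\end{equation}
To see this, use cylindrical coordinates $(r,\theta,z)$ in the span of $e_1,e_2,e_3$. The map $(\theta,z/(1-r))$ is Lipschitz near the sets $\Gamma_{i'}$, which lie in $\{r=1/2\}$. On the open segment from $m_i$ to $p_\omega$ it equals $(\theta_\omega,3^{-i})$. Now \eqref{sep} follows because $|3^{-i}-3^{-i'}|\ge3^{-i'}/2$ if $i\ne i'$, and $|\theta_\omega-\theta_{\omega'}|\ge3^{-i}/2$ if $\omega_i\ne\omega_i'$.

By mollification, choose smooth functions $0\le\chi_i\le1$, equal to $1$ within distance $s_i$ of $\Gamma_i$, equal to $0$ beyond distance $2s_i$, and with $\|\chi_i\|_{C^b}\le C_bs_i^{-b}$ for every $b$. Define
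\[
\lambda=\sum_i\rho_{j(i)}^{2/3}\chi_i,\qquad g=(1+\lambda)^2g_0 .
\]
If $i$ has level $j$, then $i\le N_1+\dots+N_j=o(2^j)$. Thus $1/s_i$ and $N_j$ are at most $\rho_j^{-o(1)}$ as $j\to\infty$, uniformly in $j_0$. The series therefore converges in every $C^b$, and its sum tends to $0$ in $C^\infty$ as $j_0\to\infty$. Also, for large $j_0$,
\begin{equation}\label{scales}
s_i\ge\rho_{j(i)}^{1/10},\qquad\sum_{j'>j}N_{j'}\rho_{j'}^{2/3}\le\rho_j^{5/4}\quad(j\ge j_0).
\end{equation}
Note that $g\ge g_0$, and that $\lambda$ vanishes where the first coordinate is below $1/4$.

\textit{Step 2: the balls.} Let $x_i=2m_i-e_2$. Let $A_i$ be the Euclidean ball with center $x_i-\rho_{j(i)}e_2$ and radius $\rho_{j(i)}/10$. For $l\ge j_0$, let $Y_l$ be the one with center $(1+\rho_l)e_2$ and radius $\rho_l/10$. These balls are disjoint, by \eqref{scales} and $\rho_{l+1}=\rho_l^2$. Write $A=\bigcup A_i$ and $Y=\bigcup Y_l$.

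A segment between two points of $A\cup Y$ misses the support of $\lambda$, and so does a small extension of it. Since $g\ge g_0$, these segments are $g$--minimizing, and midpoints and distances of such pairs are the Euclidean ones. If $x,y$ are both in $A$ or both in $Y$, the radius of their ball is at most $1/2$, while $p_\omega$ is at distance at least $4/5$ from its center. So $h_{p_\omega}(x,y)=0$ for these pairs. We claim that for $x\in A_i$ and $y\in Y_l$,
\begin{equation}\label{code}
h_{p_\omega}(x,y)=0\iff\omega_i=1\text{ and }l\ge j(i).
\end{equation}

Write $p=p_\omega$, $j=j(i)$, $\rho=\rho_{\min(j,l)}$, $m=(x+y)/2$ and $r=\|x-y\|/2$. We have $x=x_i-\rho_j(e_2+v)$ and $y=e_2+\rho_l(e_2+v')$ with $\|v\|,\|v'\|\le1/10$. In particular $\|m-m_i\|\le2\rho$. Since $\langle x_i-p,e_2-p\rangle=0$,
\begin{align*}
\|p-m\|^2-r^2&=\langle x-p,y-p\rangle\\
&=-\rho_j\langle e_2+v,e_2-p\rangle-\rho_l\langle p-x_i,e_2+v'\rangle-\rho_j\rho_l\langle e_2+v,e_2+v'\rangle .
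\end{align*}
As $0\le\sin\theta_\omega\le1/2$, each of the last three inner products lies in $[3/10,2]$. Therefore
\begin{equation}\label{margin}
-C\rho\le\|p-m\|-r\le-c\rho .
\end{equation}

Suppose first that $\omega_i=1$ and $l\ge j$, so that $\rho=\rho_j$. Every path from $m_i$ to $p$ meets the hyperplane that bisects $[m_i,p]$. If it does so at distance at least $s_i/2$ from $(m_i+p)/2$, its length is at least $(\|m_i-p\|^2+s_i^2)^{1/2}$. Otherwise it has a piece of Euclidean length at least $s_i/2$ on which $\chi_i=1$. By \eqref{scales}, in both cases its $g$--length is at least $\|m_i-p\|+c\rho^{4/5}$. Since $d(m,m_i)\le2\rho$, \eqref{margin} gives $F_p(x,y)\ge c\rho^{4/5}-C\rho>0$.

Suppose next that $\omega_i=0$ or $l<j$. Then \eqref{sep} applies to every $i'$ of level at most $\min(j,l)$. For such $i'$ the segment $[m,p]$ is within $2\rho<s_{i'}$ of $[m_i,p]$, so $\chi_{i'}$ vanishes on it. By \eqref{scales}, $\lambda\le\rho^{5/4}$ on $[m,p]$. Hence $F_p(x,y)\le-c\rho+C\rho^{5/4}<0$, and \eqref{code} is proved.

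Choosing one pair in each $A_i\times Y_{j(i)}$ gives an infinite set shattered by the sets $\{h_p=1\}$. So condition \textbf{VC} fails.

\textit{Step 3: the density.} Take $j_0$ so large that $\tau(2^{j_0})\le1/2$. Put $b_{j_0}=1/2$, $b_j=\tau(2^j)/2$ for $j>j_0$, and $\mu_j=b_j-b_{j+1}$. Spread mass $\mu_j$ uniformly on $Y_j$, and mass $\mu_j/N_j$ uniformly on each $A_i$ of level $j$. The total mass is $1$. On the balls of level $j$ we have $f\le C\rho_j^{-k}\le e^{2^j}$, and for large $j_0$ this remains true after the initial rescaling is undone. So for $j>j_0$ and $2^{j-1}\le t<2^j$,
\[
T(t)\le2b_j=\tau(2^j)\le\tau(t).
\]

\textit{Step 4: a lower bound.} Let $\psi_0$ be the indicator of $(A\times Y)\cup(Y\times A)$. Define $\psi_i$ in the same way from $A_i$ and $\bigcup_{l\ge j(i)}Y_l$. By Step 2, $h_{p_\omega}=\psi_0-\sum_i\omega_i\psi_i$ on $(A\cup Y)^2$. Comparing the choice $\omega_i=\I_{\{(U_n-P_2)\psi_i>0\}}$ with its complement, we find
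\[
\Err_n\ge\tfrac12\sum_{i\ge1}|(U_n-P_2)\psi_i| .
\]

A binomial variable $\xi$ with variance $\sigma^2$ has fourth central moment at most $\sigma^2+3\sigma^4$. By H\"older's inequality, for every real $z$,
\[
\E|\xi-z|\ge\tfrac12\E|\xi-\E\xi|\ge\tfrac14\min(\sigma,\sigma^2).
\]
Let $i$ have level $j>j_0$ and put $\alpha=\mu_j/N_j$. Let $\xi$ and $\zeta$ count the observations in $A_i$ and in $\bigcup_{l\ge j}Y_l$, so that $U_n\psi_i=2\xi\zeta/(n(n-1))$. Given $\zeta$, the variable $\xi$ is binomial with $n-\zeta$ trials and success probability $\alpha/(1-b_j)\le1/3$. As $\E\zeta(n-\zeta)=n(n-1)b_j(1-b_j)$, we obtain
\[
\E|(U_n-P_2)\psi_i|\ge\frac{c\,\E\zeta(n-\zeta)}{n^3}\min(n\alpha,\sqrt{n\alpha})\ge c\,b_j\min\big(\alpha,\sqrt{\alpha/n}\big).
\]
Summing over $i$,
\begin{equation}\label{lower}
\E\,\Err_n\ge c\sum_{j>j_0}b_j\min\Big(\mu_j,\sqrt{N_j\mu_j/n}\Big).
\end{equation}

\textit{Step 5: the three cases.} Note that, for $j>j_0$, the numbers $b_j$ and $\mu_j$ depend only on $\tau$.

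(a) The hypothesis says that $\sum_j2^{j/2}b_j^{3/2}=\infty$. From $b_j^3\le3\sum_{l\ge j}b_l^2\mu_l$ we get $b_j^{3/2}\le\sqrt3\sum_{l\ge j}b_l\sqrt{\mu_l}$. Exchanging the order of summation shows that $\sum_l2^{l/2}b_l\sqrt{\mu_l}=\infty$. We can therefore choose $N_j=o(2^j)$ with $\sum_jb_j\sqrt{N_j\mu_j}=\infty$. By \eqref{lower} and monotone convergence, $\sqrt n\,\E\,\Err_n\to\infty$. Changing one observation changes $\Err_n$ by at most $2/n$, so the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\operatorname{Var}(\sqrt n\,\Err_n)\le2$. Hence $\sqrt n\,\Err_n\to\infty$ in probability.

(b) Take $\tau(t)=t^{-a}$ and $N_j=\lceil\kappa_j2^j\rceil$, where $1\ge\kappa_j\downarrow0$. Both $b_j$ and $\mu_j$ are constant multiples of $2^{-aj}$. Keeping the terms with $j\le J=\lfloor(\log_2n)/(1+a)\rfloor$ in \eqref{lower}, we have for large $n$
\[
\E\,\Err_n\ge c\sqrt{\kappa_J/n}\sum_{j_0<j\le J}2^{j(1-3a)/2}\ge c\sqrt{\kappa_J}\;r_n(a).
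\]
It suffices to let $\kappa_j$ decrease so slowly that $\kappa_J\ge\epsilon_n$ for large $n$.

(c) Take $N_j=\lceil2^{j/2}\rceil$ and keep the terms with $j\ge J=\lceil2\log_2n\rceil$, for which $N_j\ge n$. For large $n$ this gives $\E\,\Err_n\ge c\sum_{j\ge J}b_j\mu_j\ge c\,\tau(2^J)^2$. It suffices to let $\tau$ decrease slowly enough. \QEDB

\item \textbf{Proof of Theorem \ref{sharp2}.}

\textit{The manifold.} Fix three compact Riemannian pieces: the cylinder $\mathbb S^{k-1}\times[0,1]$, a \textit{cap} (a $k$--disc), and a \textit{junction} (a $k$--sphere with three discs removed). Each is to carry the standard product metric near every boundary sphere. Any connected manifold without boundary that is glued from copies of these pieces, by the identity of $\mathbb S^{k-1}$, is complete and has bounded geometry, because it has only finitely many local models. A \textit{tube} is a chain of cylinders. A \textit{hub} is a balanced binary tree of junctions whose unused exits are capped. A hub with at most $2^N+2$ exits can be built with diameter at most $CN$.

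Choose $c_*>0$ and numbers $R_j$, $j\ge1$, with $R_1$ large, $R_{j+1}\ge R_j^2$ and $\tau(R_j)\ge2c_*/R_j$. Let $R_0$ be the diameter of a cap. Let $C_1$ be a large integer depending only on the three pieces, and put
\[
w_j=c_*/R_j,\qquad N_j=\lfloor R_j/(23C_1)\rfloor .
\]
Taking $R_1$ large, we have $N_j\ge\max(j,R_{j-1})$ and $\sum_jw_j\le1/2$.

Start from a half--infinite chain of junctions, closed at its end by a cap that contains $o$. To the free exit of the $j$th junction we attach the following \textit{stage $j$}, in which $N=N_j$ and $D=C_1N$. It has a hub $O$ glued to that exit, hubs $H_i$ and caps $A_i$ for $1\le i\le N$, and a hub $H'_E$ for each nonempty $E\subset\{1,\dots,N\}$. Tubes of length $10D$ join $O$ to each $H_i$, and each $H_i$ to $A_i$. A tube of length $5D$ joins $H_i$ to $H'_E$ whenever $i\in E$. Fix a point $p_E\in H'_E$, and let $\Pi_j$ be the set of these points.

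Let $V_j$ be the union of the initial cap and the caps $A_i$ of all earlier stages. Assume inductively that $V_j\subset\bar B(o,R_{j-1})$. Since $N\ge\max(j,R_{j-1})$, the choice of $C_1$ ensures that $D$ bounds the diameters of the hubs and caps of stage $j$, and the distance from any point of $V_j$ to any point of $O$. The caps $A_i$ of stage $j$ then lie within $23D\le R_j$ of $o$, which completes the induction.

\textit{The density.} Spread mass $w_j/N_j$ uniformly on each $A_i$ of stage $j$, and the remaining mass, at least $1/2$, on the initial cap. The density is bounded. For $j\ge2$ and $R_{j-1}\le t<R_j$,
\[
S(t)\le\sum_{l\ge j}w_l\le2w_j\le\tau(R_j)\le\tau(t).
\]

\textit{The balls.} Consider stage $j$, and let $x\in A_i$ and $y\in V_j$, with $y$ outside the cut locus of $x$. Then $r=d(x,y)/2$ lies in $[10D,12D]$. The minimizing geodesic from $x$ to $y$ first meets $H_i$ at a time in $[10D,11D]$, so its midpoint $m$ is within $2D$ of $H_i$. If $i\in E$, then
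\[
d(m,p_E)\le2D+D+5D+D<r .
\]
If $i\notin E$, every path from $H_i$ to $H'_E$ crosses at least three tubes, so $d(m,p_E)\ge15D-2D>r$. Thus $h_{p_E}(x,y)=\I_{\{i\in E\}}$.

Moreover $|p_E|\ge15D>3R_{j-1}$, so $h_{p_E}=0$ on $V_j\times V_j$ by \eqref{far}. The pairs not covered, in either order, by these two cases form a set $W$, independent of $E$, with
\[
P_2(W)\le w_j^2+2\sum_{l>j}w_l=O(R_j^{-2}).
\]

\textit{Failure of weak convergence.} Let $n_j=\lfloor N_j/(4w_j)\rfloor$, which is of order $R_j^2$. By Markov's inequality, with probability at least $1/2$, at least half of the caps $A_i$ of stage $j$ contain none of the first $n_j$ observations. On this event let $E$ be the set of indices of the empty caps. Then
\[
BD(p_E)\ge w_j/2,\qquad\widehat{BD}_{n_j}(p_E)\le U_{n_j}\I_W=O_\Prob(R_j^{-2}).
\]
Since $\sqrt{n_j}\,w_j$ is bounded away from $0$, the variables $\max_{p\in\Pi_j}|\G_{n_j}h_p|$ do not tend to $0$ in probability.

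Suppose that the process had a tight weak limit $G$. By Hoeffding's theorem, $G$ would be Gaussian with covariance \eqref{cov}. The process would then be asymptotically uniformly equicontinuous in probability for the semimetric $\|G(p)-G(q)\|_{L^2}$ \cite[Example 1.5.10]{vw}. But $G(p)$ and $\G_nh_p$ both have variance at most $4BD(p)$, and $\max_{\Pi_j}BD\to0$ by \eqref{far}. So the diameter of $\Pi_j$ in this semimetric tends to $0$, and $\G_{n_j}h_{p_j}\to0$ in probability for any fixed choice of $p_j\in\Pi_j$. This would force $\max_{\Pi_j}|\G_{n_j}h_p|\to0$ in probability, a contradiction. \QEDB
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{arcones} Arcones, M.~A. and Gin\'e, E. (1993). Limit theorems for $U$--processes. {\em Ann. Probab.}, 21:1494--1542.

\bibitem{bhusal1} Bhusal, G., Do, D., Merkurjev, E., Miller, K., and Wojtowytsch, S. (2026). VC--dimension of distance--ball classifiers in geometric machine learning. arXiv:2611.13337.

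\bibitem{bhusal2} Bhusal, G., Do, D., Merkurjev, E., Miller, K., and Wojtowytsch, S. (2026). Generalization bounds in geometric machine learning with applications to active learning. arXiv:2612.33968.

\bibitem{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.

\bibitem{cfgm} Cholaquidis, A., Fraiman, R., Gamboa, F., and Moreno, L. (2020). Weighted lens depth: some applications to supervised classification. arXiv:2011.11140.

\bibitem{cfm} Cholaquidis, A., Fraiman, R., and Moreno, L. (2020). Level sets of depth measures in abstract spaces. arXiv:2011.11146.

\bibitem{dai} Dai, X. and L\'opez-Pintado, S. (2021). Tukey's depth for object data. arXiv:2109.00493.

\bibitem{dubey} Dubey, P., Chen, Y., and M\"uller, H.-G. (2022). Metric statistics: exploration and inference for random objects with distance profiles. arXiv:2202.06117.

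\bibitem{dudley} Dudley, R.~M. (1999). {\em Uniform Central Limit Theorems}. Cambridge University Press.

\bibitem{elmore} Elmore, R.~T., Hettmansperger, T.~P., and Xuan, F. (2006). Spherical data depth and a multivariate median. {\em DIMACS Ser. Discrete Math. Theoret. Comput. Sci.}, 72:87--101.

\bibitem{fgm} Fraiman, R., Gamboa, F., and Moreno, L. (2017). Connecting pairwise geodesic spheres by depth: DCOPS. arXiv:1710.02561, version of April 2018.

\bibitem{gnf} Geenens, G., Nieto-Reyes, A., and Francisci, G. (2021). Statistical depth in abstract metric spaces. arXiv:2107.13779.

\bibitem{h48} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Ann. Math. Statist.}, 19:293--325.

\bibitem{h63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.}, 58:13--30.

\bibitem{jiang} Jiang, Y., Chang, X., and Mostajeran, C. (2026). Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242.

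\bibitem{liu} Liu, R.~Y. (1990). On a notion of data depth based on random simplices. {\em Ann. Statist.}, 18:405--414.

\bibitem{ossiander} Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. {\em Ann. Probab.}, 15:897--919.

\bibitem{petersen} Petersen, P. (2006). {\em Riemannian Geometry}, 2nd edition. Springer.

\bibitem{serfling} Serfling, R. (1980). {\em Approximation Theorems of Mathematical Statistics}. Wiley.

\bibitem{tukey} Tukey, J.~W. (1975). Mathematics and the picturing of data. In {\em Proceedings of the International Congress of Mathematicians}, volume 2, pages 523--531.

\bibitem{vw} van der Vaart, A.~W. and Wellner, J.~A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}
\end{document}
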